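# Bounding the distance to a Kemeny consensus with a midpoint

Claude

*Autonomous unpublished manuscript*

## Abstract

Kemeny consensuses are a standard target in rank aggregation, but they are NP-hard to compute. Jiao, Korba and Sibony (2016) showed that the distance from a ranking to every consensus is nevertheless controlled by the angle between the ranking's vector of pairwise comparisons and the mean of these vectors over the dataset. In this paper we prove their theorem by applying the Cauchy–Schwarz inequality once, to the midpoint of two sign vectors. This replaces the constrained optimization on a sphere on which the original proof rests. The theorem is obtained at full strength: it covers every ranking and every dataset for which the angle is defined, that is, whose mean vector is nonzero.

## 1. Introduction

How far is a proposed ranking from the best summary of a collection of rankings? In Kemeny aggregation (Kemeny, 1959), a best summary, or consensus, is a ranking with the fewest pairwise disagreements with the collection. Finding one is NP-hard (Bartholdi et al., 1989). This remains true for four rankings (Dwork et al., 2001) and, according to recent preprints, for three (Peters, 2026; Madarasi, 2026). One would therefore like to answer the question without finding a consensus.

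Jiao, Korba and Sibony (2016) gave such an answer. They map rankings to vectors of signs and bound the distance to every consensus in terms of one easily computed angle. Their proof, the only published one that we know of, extends the cost function to a sphere and computes its minimizer outside a given ball.

In this paper we show that no optimization is needed. *The midpoint of a ranking and a consensus has at least as large an inner product with the data as the ranking does, yet it has a zero coordinate wherever the two disagree.* A short vector cannot have a large inner product with the data, so the disagreements are few. The only outside fact that the proof uses is the Cauchy–Schwarz inequality.

Section 2 sets the notation and reviews earlier work, and Section 3 recalls the embedding. The theorem is stated in Section 4 and proved in Section 5. Section 6, on which the proof does not depend, draws two short consequences of the argument.

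## 2. The distance to a Kemeny consensus

Let $n\ge 2$ and $M=\binom n2$. A ranking of the alternatives $1,\dots,n$ is a permutation $\sigma\in\mathfrak S_n$, where $\sigma(i)$ is the rank of $i$. The Kendall's tau distance $d(\sigma,\tau)\in\{0,\dots,M\}$ counts the pairs of alternatives that $\sigma$ and $\tau$ order differently. The cost of $\sigma$ on a dataset $\mathcal D_N=(\sigma_1,\dots,\sigma_N)\in\mathfrak S_n^N$ is

$$C_N(\sigma)=\sum_{t=1}^N d(\sigma,\sigma_t).$$

The minimizers of $C_N$ are the *Kemeny consensuses*, and $\mathcal K_N$ denotes their set. Earlier guarantees relevant to our question are of three kinds.

- **Bounds on the cost.** These include approximation ratios for efficient procedures (see for instance Ailon et al., 2008; Phung & Hamel, 2026) and lower bounds computed from the data (Conitzer et al., 2006). A nearly optimal cost does not by itself place a ranking near a consensus.
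- **Bounds on the distance under transitivity.** When the pairwise majorities are strict and transitive, the consensus is stable, to a degree governed by the smallest majority margin (Clémençon et al., 2017, Lemma 4). In general, a small change in the margins can reverse it entirely (George & Dimitrakakis, 2024).
- **Bounds on the distance without transitivity.** The theorem of Jiao et al. (2016) is of this kind, and their paper is the closest to ours.

The last of these results addresses the following problem.

**The Problem.** *Given $\mathcal D_N$ and $\sigma$, efficiently find an upper bound on $d(\sigma,\sigma^*)$ that holds for all $\sigma^*\in\mathcal K_N$.*

## 3. Rankings as sign vectors

**Definition 1 (Kemeny embedding).** The embedding of a ranking $\sigma$ and the mean embedding of $\mathcal D_N$ are

$$\phi(\sigma)=\big(\operatorname{sign}(\sigma(j)-\sigma(i))\big)_{1\le i<j\le n}\in\{-1,1\}^M,\qquad m=\frac1N\sum_{t=1}^N\phi(\sigma_t).$$

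The vector $m$ is written $\phi(\mathcal D_N)$ by Jiao et al. We equip $\mathbb R^M$ with its usual inner product and norm, so that $\|\phi(\sigma)\|=\sqrt M$.

The vectors $\phi(\sigma)$ and $\phi(\sigma_t)$ are opposite in $d(\sigma,\sigma_t)$ coordinates and equal in the others. Their inner product is thus $M-2d(\sigma,\sigma_t)$, and averaging over $t$ gives

$$\langle\phi(\sigma),m\rangle=M-\frac2N\,C_N(\sigma).\tag{1}$$

A consensus therefore maximizes $\langle\phi(\cdot),m\rangle$. This reformulation is classical (see Barthélemy & Monjardet, 1981), and the inner product of two embeddings is, up to normalization, the rank correlation of Kendall (1938).

## 4. Main result

When $m\neq0$, the angle $\theta_N(\sigma)\in[0,\pi]$ between $\phi(\sigma)$ and $m$ is given by

$$\cos\theta_N(\sigma)=\frac{\langle\phi(\sigma),m\rangle}{\sqrt M\,\|m\|}.$$

**Theorem 1 (Jiao et al., 2016, Theorem 1).** *Consider a dataset $\mathcal D_N$ with $m\ne0$, a ranking $\sigma\in\mathfrak S_n$ and an integer $k\in\{0,\dots,M-1\}$. Then*

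$$\cos\theta_N(\sigma)>\sqrt{1-\frac{k+1}{M}}\quad\Longrightarrow\quad\max_{\sigma^*\in\mathcal K_N}d(\sigma,\sigma^*)\le k.$$

The condition $m\ne0$ is implicit in the original statement, since the angle is otherwise undefined. The best bound that the theorem provides is $k_{\min}=\lfloor M\sin^2\theta_N(\sigma)\rfloor$ when $\cos\theta_N(\sigma)>0$. Otherwise one is left with the trivial bound $k_{\min}=M$.

## 5. Proof of Theorem 1 and geometric interpretation

### 5.1. Proof of Theorem 1

*Proof.* Let $\sigma^*\in\mathcal K_N$ and $z=\frac12\big(\phi(\sigma)+\phi(\sigma^*)\big)$. The coordinates of $z$ equal $0$ on the $d(\sigma,\sigma^*)$ pairs where the two rankings disagree, and $\pm1$ on all other pairs. Hence

$$\langle\phi(\sigma),m\rangle\;\le\;\langle z,m\rangle\;\le\;\|z\|\,\|m\|\;=\;\sqrt{M-d(\sigma,\sigma^*)}\;\|m\|.\tag{2}$$

The first inequality holds because $\sigma^*$ maximizes $\langle\phi(\cdot),m\rangle$, by (1). The second is Cauchy–Schwarz. Dividing by $\sqrt M\,\|m\|$ yields

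$$\cos\theta_N(\sigma)\le\sqrt{1-\frac{d(\sigma,\sigma^*)}{M}}.$$

Under the hypothesis of the theorem this forces $d(\sigma,\sigma^*)<k+1$, that is, $d(\sigma,\sigma^*)\le k$. $\square$

### 5.2. Interpretation of the midpoint

Suppose that $\cos\theta_N(\sigma)>0$. The rankings that cost no more than $\sigma$ are those embedded in the half-space

$$\{x\in\mathbb R^M:\langle x,m\rangle\ge\langle\phi(\sigma),m\rangle\},$$

which lies at distance $\sqrt M\cos\theta_N(\sigma)$ from the origin. Being convex, this half-space contains $z$. Each disagreement between $\sigma$ and $\sigma^*$ lowers $\|z\|^2$ by one, starting from $M$, so there is room for at most $M\sin^2\theta_N(\sigma)$ disagreements.

Showing that two points are close because their midpoint cannot be short is a standard device. It appears in the usual proof of the Hilbert projection theorem and in the notion of uniform convexity (Clarkson, 1936). Our contribution is the observation that it suffices for Theorem 1.

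### 5.3. Comparison with the original proof

Both proofs start from the classical reformulation of Section 3. Jiao et al. then relax the problem to the sphere of radius $\sqrt M$ and use three lemmas. The first describes consensuses by angles, and the third relates Kendall balls to Euclidean balls. The work lies in the second, which minimizes the angle with $m$ over the part of the sphere outside a ball. Its proof separates two cases, moves the minimizer to the boundary of the ball, and identifies that boundary as a lower-dimensional sphere. It then finds the minimizer by projection and evaluates it by a calculation left to the reader. Display (2) takes the place of all of this.

Jiao et al. also interpret their second lemma through a planar picture involving the doubled angle $2\theta_N$, which is the earlier idea nearest to ours. That picture could be made into a separate proof by invoking the triangle inequality for angles and converting angles back to Kendall distances with a half-angle formula. The midpoint needs neither step, because its norm is obtained by counting its nonzero coordinates.

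## 6. Tightness and refinement of the bound

### 6.1. Tightness

Both inequalities in (2) are equalities when $m=z$. This suggests a dataset made of two rankings.

**Proposition 1.** *For every $\sigma\in\mathfrak S_n$ and every integer $k$ with $0\le k\le M-2$, there is a dataset of two rankings with $m\neq0$ such that $\cos\theta_N(\sigma)=\sqrt{1-(k+1)/M}$ and some consensus is at distance $k+1$ from $\sigma$.*

*Proof.* Along a sequence of adjacent swaps from $\sigma$ to its reverse, the distance to $\sigma$ goes from $0$ to $M$ in unit steps. So there is a ranking $\tau$ with $d(\sigma,\tau)=k+1$. Take the dataset $(\sigma,\tau)$. On each pair where $\sigma$ and $\tau$ differ, any ranking disagrees with one of them. Every cost is thus at least $k+1=C_N(\tau)$, and $\tau$ is a consensus. Finally, $\langle\phi(\sigma),m\rangle=\|m\|^2=M-k-1>0$, which gives the stated cosine. $\square$

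For $k\le M-2$, the threshold in Theorem 1 therefore cannot be lowered, and the strict inequality is necessary.

### 6.2. Refinement

One can do better by using the individual coordinates of $m$. For each pair $e$, let $w_e=\phi(\sigma)_e\,m_e$ be the signed margin by which the data support the order that $\sigma$ gives to $e$. Sort these margins as $w_{(1)}\le\dots\le w_{(M)}$ and set

$$k_{\mathrm{sort}}=\max\{j\in\{0,\dots,M\}: w_{(1)}+\dots+w_{(j)}\le0\},$$

where the empty sum is $0$. This takes $O(Nn^2+n^2\log n)$ operations. The next result uses the familiar expression of a difference of costs as a sum of margins (see for instance the proof of Lemma 6 in Phung & Hamel, 2026).

**Proposition 2.** *If $m\ne0$, then $d(\sigma,\sigma^*)\le k_{\mathrm{sort}}\le k_{\min}$ for all $\sigma\in\mathfrak S_n$ and $\sigma^*\in\mathcal K_N$.*

*Proof.* For a set $S$ of pairs, let $z_S$ be $\phi(\sigma)$ with its coordinates in $S$ replaced by $0$. Then

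$$\langle\phi(\sigma),m\rangle-\langle z_S,m\rangle=\sum_{e\in S}w_e.\tag{3}$$

If $S$ is the set of pairs where $\sigma$ and $\sigma^*$ disagree, then $z_S=z$, and (3) is nonpositive by (2). The sum of the $|S|$ smallest margins is then nonpositive too, so $d(\sigma,\sigma^*)=|S|\le k_{\mathrm{sort}}$.

If instead $S$ consists of $k_{\mathrm{sort}}$ pairs with the smallest margins, then (3) is nonpositive by definition. Hence

$$\langle\phi(\sigma),m\rangle\le\langle z_S,m\rangle\le\sqrt{M-k_{\mathrm{sort}}}\,\|m\|.$$

When $\cos\theta_N(\sigma)>0$, squaring gives $k_{\mathrm{sort}}\le M\sin^2\theta_N(\sigma)$, so the integer $k_{\mathrm{sort}}$ is at most $k_{\min}$. Otherwise $k_{\min}=M$ and there is nothing to prove. $\square$

**Example 1.** Let $n\ge3$, let $d(\sigma,\tau)=M-1$, and let $N=2q+1\ge3M$. Take $q+1$ copies of $\sigma$ and $q$ copies of $\tau$. One margin equals $1$ and the others equal $1/N$, so $k_{\mathrm{sort}}=0$. On the other hand, the cosine is positive and

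$$M\cos^2\theta_N(\sigma)=\frac{\big(1+(M-1)/N\big)^2}{1+(M-1)/N^2}$$

lies strictly between $1$ and $16/9$. Thus $k_{\min}=M-2$.

## 7. Conclusion and discussion

We have derived the theorem of Jiao, Korba and Sibony from the linearity of the cost in the embedding and one application of Cauchy–Schwarz. The equality case shows that their threshold is optimal for $k\le M-2$. Stopping before Cauchy–Schwarz gives a bound that is never larger than theirs and is sometimes much smaller.

The proof uses only that $\phi(\sigma)$ and $\phi(\sigma^*)$ are sign vectors with $\langle\phi(\sigma^*),m\rangle\ge\langle\phi(\sigma),m\rangle$. The same bound therefore holds for every ranking that costs no more than $\sigma$, whether or not it is optimal. It also holds for the maximizers of $\langle\phi(\cdot),m\rangle$ when $m$ is an arbitrary nonzero vector, such as a vector of net counts from incomplete pairwise comparisons. This extension was anticipated in the closing discussion of Jiao et al.
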